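# How Much of the Optimizer's Curse Can Pessimism Remove? Rates and Sharp Constants for Data-Driven Trade-Off Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trade-off (TRO) model of Tsang and Shehadeh mixes sample average approximation (SAA) with distributionally robust optimization. Its optimal value is unbiased at a size parameter that depends on the unknown distribution. We ask how much bias can be removed when the size and shape parameters must be chosen from the data. For every Lipschitz convex problem and every $\alpha<1$, a hierarchical TRO model can have worst-case bias $O(N^{-\alpha})$ only if SAA already does. For every such problem with one decision variable that admits ties, the smallest attainable fraction of the SAA bias tends to the universal constant $0.2491\ldots$, and an explicit size parameter attains it. With $n$ variables, a fraction of order $n^{-1/2}$ always survives. This order is attained on the Euclidean ball, whereas a constant fraction survives on the simplex. The lower bounds impose no variance restriction, and they also cover the bootstrap, the jackknife, and cross-validation.

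## 1. Introduction

We study the estimation of the optimal value

$$v(P)=\min_{x\in\mathcal X}\int f(x,\xi)\,P(d\xi),\qquad \mathcal X\subset\mathbb R^n, \tag{1}$$

from independent observations $\xi_1,\dots,\xi_N$ of an unknown distribution $P$ on $\Xi$. Let $\hat P_N$ be the empirical distribution. The SAA estimator $\hat v_N=v(\hat P_N)$ is optimistic:

$$b_N(P):=v(P)-\mathbb E_P\hat v_N\ge0$$

(Mak et al., 1999). This is one form of the optimizer's curse (Smith and Winkler, 2006).

Tsang and Shehadeh (2024) counter this optimism with the TRO model

$$\hat v_N(\theta)=\min_{x\in\mathcal X}\Big\{(1-\theta)\int f(x,\cdot)\,d\hat P_N+\theta\sup_{Q\in\mathcal P_N}\int f(x,\cdot)\,dQ\Big\}. \tag{2}$$

Here $\theta\in[0,1]$ is the *size parameter*, and the ambiguity set $\mathcal P_N$ is the *shape parameter*. Their Theorem 1 shows that the ambiguity sets behind (2) are hierarchical, meaning nested in $\theta$, exactly when $\mathcal P_N$ is star-shaped about $\hat P_N$. Their Theorem 4 shows that if $\mathbb E_P\hat v_N(1)\ge v(P)$, then some $\theta$ makes $\hat v_N(\theta)$ unbiased. Wang et al. (2023) prove the latter result for distance-based shapes.

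The unbiased $\theta$ depends on $P$, so a user must substitute a function of the data. How much of the bias can then be removed?

The hierarchical property itself limits the answer. It forces $\hat P_N\in\mathcal P_N$, so $\hat v_N(\theta)\ge\hat v_N$ on every sample, however the two parameters are selected. We call an estimator $T$ *pessimistic* if $T\ge\hat v_N$ on every sample, and we compare

$$S_N=\sup_P b_N(P)\qquad\text{with}\qquad B_N=\inf_{T\text{ pessimistic}}\ \sup_P|\mathbb E_PT-v(P)|. \tag{3}$$

The suprema range over all distributions on $\Xi$. Adding the constant $S_N/2$ to $\hat v_N$ shows that $B_N\le S_N/2$.

Many familiar estimators are pessimistic. They include every distributionally robust value whose ambiguity set contains $\hat P_N$, whatever rule sets the radius. They include the first-order bootstrap and jackknife, because $v$ is concave, and cross-validation with equal folds, by the argument in Appendix A.6. They also include the weighted averages of sample means studied by Waltz and Okhrin (2022).

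The closest earlier work falls into two groups. The first concerns exact unbiasedness. Blumenthal and Cohen (1968) rule it out for the larger of two normal means. Doss and Sethuraman (1989) show that approaching an unattainable unbiased estimator makes the variance diverge. Hirano and Porter (2012) rule out local asymptotic unbiasedness for nondifferentiable functionals. These results do not bound $B_N/S_N$ away from zero. Indeed, without pessimism the corresponding ratio can vanish at a polynomial rate (Section 4).

The second group analyzes particular corrections. Jiao et al. (2017) determine the worst-case bias rates of jackknife and bootstrap estimators in the binomial model. Iyengar et al. (2023) remove the $1/N$ evaluation bias of data-driven decisions under regularity conditions. Van Hasselt (2013) and Berman et al. (2026) compare corrections for the best of finitely many means. Our bounds apply to all pessimistic corrections at once, for general convex costs. To our knowledge, $B_N$ has not been studied before.

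### 1.1 Contributions

- *Rate of the bias.* For every Lipschitz convex problem and every $\alpha\in(0,1)$, we have $B_N=O(N^{-\alpha})$ if and only if $S_N=O(N^{-\alpha})$. Pessimism can remove the leading term of the bias only if $S_N\le N^{-1+o(1)}$ (Theorem 1). The threshold exponent $1$ is sharp.

- *Exact constant and optimal size parameter.* For every one-dimensional problem that admits ties,
$$\lim_{N\to\infty}\frac{B_N}{S_N}=\rho:=\max_{z\ge0}\frac{z\bar\Phi(z)}{\phi(0)+\phi(z)}=0.2491\ldots \tag{4}$$
The limit is attained by raising $\theta$ until the TRO value has moved a fraction $1-\rho$ of the way from SAA to a cross-validation estimate (Theorems 2 and 3).

- *Dependence on the dimension.* In dimension $n$, the ratio is asymptotically at least $1/(60\sqrt{n+1})$ whenever ties occur (Theorem 2). The order $n^{-1/2}$ is best possible. On the simplex, the ratio exceeds a universal constant even in finite samples (Theorem 4).

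### 1.2 Structure of the paper

Section 2 treats rates and Section 3 treats constants. Section 4 applies the results to inventory control, and Section 5 concludes. Proofs are collected in Appendix A.

### 1.3 Notation

We write $f_x=f(x,\cdot)$ and $Pg=\int g\,dP$. The measure with density $s$ relative to $P$ is $sP$, and $\mathcal X^\star(P)$ is the solution set of (1). The standard normal density and upper tail are $\phi$ and $\bar\Phi$, and $Z$ is a standard normal vector. The norm $\|\cdot\|$ is Euclidean. We write $a_+=\max\{a,0\}$ and $a_-=(-a)_+$. The letter $C$ denotes universal constants.

## 2. The Rate of the Bias

In this section, we show that pessimism cannot improve any polynomial rate slower than $1/N$.

**Assumption 1.** The set $\mathcal X$ is compact and convex, and $\Xi$ is a compact subset of a Euclidean space. The cost $f$ is continuous on $\mathcal X\times\Xi$. It is convex and Lipschitz in $x$, with a Lipschitz constant independent of $\xi$.

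By rescaling, we take the diameter of $\mathcal X$ and the Lipschitz constant to be at most $1$. For a fixed $x_0\in\mathcal X$, we subtract $f_{x_0}$ from the cost and $\hat P_Nf_{x_0}$ from every estimator. This preserves biases and pessimism, and it gives $|f|\le1$. The lemmas below use this normalization.

**Definition 1.** A measurable function $s$ is *admissible for* $(P,\delta)$ if $|s|\le1/2$, $Ps=0$, and $Ps^2\le\delta$. Put

$$\Delta_s(P)=2v(P)-v((1+s)P)-v((1-s)P).$$

Let $\omega(\delta)$ be the supremum of $\Delta_s(P)$ over all $P$ and all $s$ admissible for $(P,\delta)$.

This is an analogue, on the space of distributions, of the second-order modulus of Ditzian and Totik (1987). Our first lemma says that an accurate pessimistic estimator forces $v$ to be smooth at scales finer than the sampling error.

**Lemma 1.** *Suppose only that $|f|\le1$ and that the minimum in (1) is attained. For all integers $M,N\ge1$,*

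$$\omega\Big(\frac1{MN}\Big)\le C\Big\{B_N+\frac{\omega(1/N)+S_N}{M}+\frac1N\Big\}.$$

The second lemma says that, for convex problems, smoothness of $v$ controls the SAA bias. Its constant depends only on the number of decision variables, even when $\Xi$ is infinite.

**Lemma 2.** *Under Assumption 1, for $N\ge2$,*

$$S_N\le Cn^2\Big\{\omega(1/N)+\frac{\log N}{N}\Big\}.$$

We combine the lemmas by the iteration that Berens and Lorentz (1972) used for Bernstein polynomials. The underlying principle, that positive coefficients constrain derivatives, goes back to Lorentz (1963).

**Theorem 1.** *Under Assumption 1, the following hold for every $\alpha\in(0,1)$.*

*(i) There is $c>0$, depending only on $n$ and $\alpha$, such that*
$$c\,\limsup_{N\to\infty}N^\alpha S_N\le\limsup_{N\to\infty}N^\alpha B_N\le\tfrac12\limsup_{N\to\infty}N^\alpha S_N,$$
*where infinite values are allowed.*

*(ii) If $B_N=o(S_N)$, then $S_N=O(N^{-\alpha})$.*

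The conclusion of part (i) fails at $\alpha=1$.

**Example 1.** Let $\mathcal X=[-1,1]$, $\Xi=\{-1,1\}$, and $f(x,\xi)=x\xi+|x|^p/p$ with $p\ge2$. Put $p'=p/(p-1)$. Then $v(P)=-|P\xi|^{p'}/p'$ and $S_N\asymp N^{-p'/2}$. For $p>2$, Theorem 1 shows that no pessimistic estimator improves this rate. For $p=2$, the estimator

$$\hat v_N+\frac{1-(\hat P_N\xi)^2}{2(N-1)}$$

is pessimistic and unbiased, so $B_N=0$.

We say that $P$ has a *tie* if two decisions in $\mathcal X^\star(P)$ have costs that differ with positive probability under $P$. Since Lemma 1 does not use convexity, it also applies to discrete problems.

**Corollary 1.** *If $\mathcal X$ is finite, $f$ is bounded, and some $P$ has a tie, then $B_N\asymp S_N\asymp N^{-1/2}$.*

## 3. The Fraction of the Bias That Survives

We now turn to constants for convex problems that admit ties. Let $\mathbb G_P$ be the centered Gaussian process with covariance $\operatorname{Cov}_P(f_x,f_{x'})$, and put

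$$w(P)=\mathbb E\sup_{x\in\mathcal X^\star(P)}\mathbb G_P(x),\qquad W=\sup_Pw(P).$$

Then $w(P)>0$ exactly when $P$ has a tie.

### 3.1 Lower Bounds

**Theorem 2.** *Suppose that Assumption 1 holds and some distribution has a tie. Then $\sqrt N S_N\to W\in(0,\infty)$, and*

$$\liminf_{N\to\infty}\frac{B_N}{S_N}\ge\begin{cases}\rho,&n=1,\\[2pt] \dfrac1{60\sqrt{n+1}},&n\ge2.\end{cases}$$

The lower bound uses only perturbations of order $N^{-1/2}$ of tied distributions. Along these perturbations, the rescaled mean of a nonnegative correction converges, on a subsequence, to a nonnegative mixture of Gaussian densities. The limiting SAA bias has a cusp that no such mixture can follow.

### 3.2 An Optimal Size Parameter

To attain the bound within (2), the shape parameter must leave room for a correction.

**Assumption 2.** There is $\Gamma>0$ such that, for every $N$ and every sample, $\hat P_N\in\mathcal P_N$ and $\hat v_N(1)\ge\hat v_N+\Gamma$. The value $\hat v_N(\theta)$ is finite, continuous in $\theta$, and measurable in the sample.

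Distributions in $\mathcal P_N$ may charge points outside $\Xi$ at which $f$ is defined. Section 4 gives an example.

Let $n=1$ and $m=\lfloor N^{3/4}\rfloor$. For $j=1,\dots,N$, let $I_j=\{j+1,\dots,j+m\}$ modulo $N$. Let $\hat x_j$ be the smallest SAA solution computed from the observations outside $I_j$. Define

$$\mathrm{CV}_N=\frac1{Nm}\sum_{j=1}^N\sum_{i\in I_j}f(\hat x_j,\xi_i),\qquad T_N=\rho\,\hat v_N+(1-\rho)\,\mathrm{CV}_N. \tag{5}$$

Let $\hat\theta_N$ be the smallest $\theta$ such that $\hat v_N(\theta)=\min\{T_N,\hat v_N(1)\}$.

**Theorem 3.** *Under the assumptions of Theorem 2 with $n=1$, the estimator $T_N$ is pessimistic and $B_N/S_N\to\rho$. If Assumption 2 also holds, then $\hat\theta_N$ is well defined and*

$$\lim_{N\to\infty}\frac{\sup_P|\mathbb E_P\hat v_N(\hat\theta_N)-v(P)|}{S_N}=\rho.$$

Thus every shape parameter satisfying Assumption 2 is asymptotically optimal when paired with $\hat\theta_N$. Blending an in-sample estimate with a held-out one is an old idea (Efron, 1983). What is new is that one weight, the same for all these problems, is optimal among all pessimistic estimators.

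### 3.3 Dependence on the Dimension

In higher dimensions, the ratio depends on the geometry of the problem.

**Theorem 4.** *Let $f(x,\xi)=x^\top\xi$.*

*(i) Let $\mathcal X$ be the unit ball. Let $\Xi$ be the vertex set of a regular simplex whose uniform distribution has mean $0$ and covariance $I_n$. Then $\limsup_{N\to\infty}B_N/S_N\le\sqrt{2/n}$.*

*(ii) Let $\mathcal X$ be the probability simplex and $\Xi=[-1,1]^n$. There are universal constants $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $N\ge\log n$,*
$$c\sqrt{\frac{\log n}{N}}\le B_N\le S_N\le\sqrt{\frac{2\log n}{N}}.$$

Part (i) shows that the order $n^{-1/2}$ in Theorem 2 is sharp. Part (ii) concerns risk-neutral portfolio selection. There, pessimism improves neither the dependence on the sample size nor the dependence on the number of assets.

## 4. Example: Inventory Control

Let $\mathcal X=\Xi=[0,1]$ and $f(x,\xi)=c_u(\xi-x)_++c_o(x-\xi)_+$, with $c_u,c_o>0$. Take as shape parameter the 1-Wasserstein ball on $\mathbb R$ of radius $r>0$ about $\hat P_N$. Then

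$$\hat v_N(\theta)=\hat v_N+\theta r\max\{c_u,c_o\}$$

(Mohajerin Esfahani and Kuhn, 2018, Theorem 6.3), so Assumption 2 holds.

Inside an interval of optimal orders, the slope of the cost takes the values $c_o$ and $-c_u$ and has mean zero. Its variance is therefore $c_uc_o$. A suitable distribution on $\{0,1\}$ makes the whole interval optimal, so $W=\sqrt{c_uc_o/(2\pi)}$.

| Estimator | Worst-case bias as $N\to\infty$ |
|---|---|
| SAA | $\sim W/\sqrt N$ |
| This TRO model, best deterministic $\theta$ | $\sim 0.5\,W/\sqrt N$ |
| Best hierarchical TRO model with data-driven parameters | $\sim\rho\,W/\sqrt N$ |
| Best estimator allowed to fall below SAA | $O(1/N)$ |

The first and third rows are Theorems 2 and 3. The second holds because a deterministic $\theta$ adds a constant, while $b_N$ vanishes at point masses.

For the last row, write

$$v(P)=c_uP\xi+\int_0^1\min\{(c_u+c_o)p_t-c_u,\,0\}\,dt,\qquad p_t=P(\xi\le t).$$

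By Jackson's theorem, the integrand is uniformly within $O(1/N)$ of a polynomial in $p_t$ of degree at most $N$. Such a polynomial has an unbiased estimator based on $\#\{i:\xi_i\le t\}$, which we integrate over $t$. The barrier in the third row is therefore caused by pessimism.

## 5. Conclusion

An unbiased size parameter may exist for each distribution, but a hierarchical TRO model can imitate it uniformly only when the SAA bias is already at most $N^{-1+o(1)}$. For one-dimensional problems with ties, just under a quarter of the worst-case bias must remain, and $\hat\theta_N$ removes the rest.

Our criterion is worst-case bias. We make no optimality claim for mean squared error, and better corrections are possible on smaller, regular classes of distributions. For $n\ge2$ we have determined the order of the best constant in Theorem 2, but not its exact value.

## Appendix A. Proofs

Given $P$ and $x^\star\in\mathcal X^\star(P)$, define $r(Q)=Qf_{x^\star}-v(Q)\ge0$. Then

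$$\mathbb E_Qr(\hat P_N)=r(Q)+b_N(Q),\qquad \Delta_s(P)=r((1+s)P)+r((1-s)P). \tag{A.1}$$

In particular, $r((1\pm s)P)\le\omega(\delta)$ whenever $s$ is admissible for $(P,\delta)$. Since $|f|\le1$, the maps $v$ and $r$ are Lipschitz in the $L^1$ distance, with constants $1$ and $2$.

### A.1 Proof of Lemma 1

Put $\epsilon=M^{-1/2}$, and let $s'$ be admissible for $(P,\epsilon^2/N)$. Set

$$s''=s'\mathbf 1\{|s'|\le\epsilon/4\},\qquad s=(s''-Ps'')/\epsilon.$$

Then $s$ is admissible for $(P,1/N)$, and

$$P|s'-\epsilon s|\le2P|s'-s''|\le8Ps'^2/\epsilon\le8/N.$$

Hence $\Delta_{s'}(P)\le\Delta_{\epsilon s}(P)+16/N$.

Write $s_i=s(\xi_i)$, $\Lambda=\sum_is_i$, and

$$K=\prod_i(1+\epsilon s_i)+\prod_i(1-\epsilon s_i)-2.$$

The inequality $1+y\le e^y$ gives

$$K\le2\cosh(\epsilon\Lambda)-2\le\epsilon^2(e^\Lambda+e^{-\Lambda}).$$

The arithmetic–geometric mean inequality gives

$$K\ge2\prod_i(1-\epsilon^2s_i^2)^{1/2}-2\ge-2\epsilon^2\sum_is_i^2\ge-2\epsilon^2\prod_i(1+s_i^2).$$

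Let $T$ be pessimistic with worst-case bias $\beta<\infty$, and put $U=T-\hat v_N\ge0$. Then $T=\hat P_Nf_{x^\star}+U-r(\hat P_N)$, and $\mathbb E_P[K\hat P_Nf_{x^\star}]=0$. Both $U$ and $r$ are nonnegative, so

$$\begin{aligned}\Delta_{\epsilon s}(P)&\le4\beta-\mathbb E_P[KT]\\&\le4\beta+2\epsilon^2\,\mathbb E_P\Big[U\prod_i(1+s_i^2)\Big]+\epsilon^2\sum_\pm\mathbb E_P\big[r(\hat P_N)e^{\pm\Lambda}\big].\end{aligned} \tag{A.2}$$

For $Q\propto(1+s^2)P$, the first expectation in the last line equals $(1+Ps^2)^N\,\mathbb E_QU$. This is at most $e(S_N+\beta)$.

Next let $Q_\pm\propto e^{\pm s}P$. Since $0\le e^{\pm s}-1\mp s\le s^2$, the normalizing constants lie in $[1,1+1/N]$, and $Q_\pm$ is within $L^1$ distance $2/N$ of $(1\pm s)P$. By (A.1),

$$\mathbb E_P\big[r(\hat P_N)e^{\pm\Lambda}\big]\le e\{r(Q_\pm)+S_N\}\le e\{\omega(1/N)+4/N+S_N\}.$$

Substitute these bounds into (A.2), let $\beta\downarrow B_N$, and take the supremum over $P$ and $s'$. ∎

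### A.2 Linearization of Convex Problems

Fix $P$ and $x^\star\in\mathcal X^\star(P)$. Extend $f(\cdot,\xi)$ to a convex 1-Lipschitz function on $\mathbb R^n$ by infimal convolution with the norm.

The subdifferential of a finite convex expectation is the set of expectations of measurable subgradient selections (Rockafellar and Wets, 1982). Optimality of $x^\star$ therefore gives a measurable $g_0(\xi)\in\partial_xf(x^\star,\xi)$ with $(Pg_0)^\top(x-x^\star)\ge0$ on $\mathcal X$. Put

$$g=g_0-Pg_0,\qquad R_x=f_x-f_{x^\star}-g^\top(x-x^\star),\qquad D(x)=PR_x=Pf_x-v(P).$$

Then $\|g\|\le2$, $0\le R_x\le3$, and $R_x$ is 3-Lipschitz in $x$. For every $Q$,

$$r(Q)=\max_{x\in\mathcal X}\{-(Qg)^\top(x-x^\star)-QR_x\}. \tag{A.3}$$

For $\tau>0$, define

$$\psi_\tau(z)=\max_{x\in\mathcal X}\{-z^\top(x-x^\star)-\tau D(x)\},\qquad \psi_\infty(z)=\max_{x\in\mathcal X^\star(P)}\{-z^\top(x-x^\star)\}.$$

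These functions are convex, nonnegative, 1-Lipschitz, and zero at the origin. They satisfy $a\psi_\tau(z)=\psi_{a\tau}(az)$ for $a>0$. By compactness, $\psi_\tau\downarrow\psi_\infty$ locally uniformly as $\tau\to\infty$.

Since $e^{-y}\le1-y/2$ on $[0,1]$, every $Q$ and $x$ satisfy

$$\mathbb E_Q\exp\big\{\tfrac N3\big(\tfrac12QR_x-\hat P_NR_x\big)\big\}\le1.$$

Sum over a $1/N$-net of at most $(3N)^n$ points and apply Jensen's inequality. For $N\ge2$, this gives

$$\mathbb E_Q\max_x\big(\tfrac12QR_x-\hat P_NR_x\big)\le Cn\log N/N.$$

Consequently, whenever $Q\ge\tau P$,

$$\mathbb E_Qr(\hat P_N)\le\mathbb E_Q\psi_{\tau/2}(\hat P_Ng)+Cn\log N/N. \tag{A.4}$$

### A.3 Proof of Lemma 2

*Step 1.* We first show that

$$\omega(\delta)\le(4+8N\delta)\,\omega(1/N). \tag{A.5}$$

Let $s$ be admissible for $(P,\delta)$, and let $k\ge2$ be an integer. Put $P_j=(1+js/k)P$ and $s^{(j)}=s/(k+js)$. Summing second differences gives

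$$\Delta_s(P)=\sum_{|j|<k}(k-|j|)\,\Delta_{s^{(j)}}(P_j).$$

The weights sum to $k^2$, and $s^{(j)}$ is admissible for $(P_j,2\delta/k^2)$. Taking $k=\max\{2,\lceil\sqrt{2N\delta}\rceil\}$ proves (A.5).

*Step 2.* Let $e_1,\dots,e_n$ be an orthonormal eigenbasis of $Pgg^\top$, with eigenvalues $\sigma_j^2$. For $\sigma_j>0$ and $t\in\mathbb R$, put

$$s=4t\,e_j^\top g/\sigma_j^2,\qquad\delta=Ps^2=16t^2/\sigma_j^2.$$

If $|t|\le\sigma_j^2/16$, then $s$ is admissible for $(P,\delta)$. The measure $Q=(1+s)P$ satisfies $Q\le2P$ and $Qg=4te_j$. By (A.1) and (A.3),

$$\omega(\delta)\ge r(Q)\ge\psi_2(4te_j)=4\psi_{1/2}(te_j).$$

If $|t|>\sigma_j^2/16$, then $\psi_{1/2}(te_j)\le|t|\le\delta$. In both cases,

$$\psi_{1/2}(te_j)\le\omega(\delta)+\delta. \tag{A.6}$$

*Step 3.* Write $\hat P_Ng=\sum_j\zeta_je_j$, so that $\mathbb E_P\zeta_j^2=\sigma_j^2/N$. By (A.1), (A.4), and convexity,

$$b_N(P)\le\frac1n\sum_j\mathbb E_P\psi_{1/2}(n\zeta_je_j)+Cn\log N/N.$$

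Terms with $\sigma_j=0$ vanish. For the others, apply (A.6) with $t=n\zeta_j$. The resulting random $\delta$ has mean $16n^2/N$, so (A.5) completes the proof. ∎

### A.4 Proofs of Theorem 1 and Corollary 1

Put $a_N=N^\alpha\omega(1/N)$. For $N'\ge2M$, let $N=\lfloor N'/M\rfloor$, so that $MN\le N'\le2MN$. Lemmas 1 and 2 give

$$a_{N'}\le C(2M)^\alpha\big\{N^\alpha B_N+n^2a_N/M+n^2N^{\alpha-1}\log N\big\}.$$

Since $\alpha<1$, we can fix $M=M(n,\alpha)$ so that

$$a_{N'}\le\tfrac14a_N+C'N^\alpha B_N+o(1),\qquad C'=C'(n,\alpha). \tag{A.7}$$

Suppose that $\limsup N^\alpha B_N$ is finite. Induction on (A.7) shows that $(a_N)$ is bounded, and then $\limsup a_N\le\frac43C'\limsup N^\alpha B_N$. Lemma 2 gives the first inequality in (i). The second follows from $B_N\le S_N/2$.

If $B_N=o(S_N)$, Lemma 2 gives $N^\alpha B_N=o(a_N+1)$. Then (A.7) yields $a_{N'}\le a_N/2+1$ for large $N'$. Hence $(a_N)$ is bounded, and Lemma 2 proves (ii).

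For Corollary 1, scale so that $|f|\le1$. Then $S_N\le|\mathcal X|/\sqrt N$ and $\omega(1/N)\le2/\sqrt N$. Let $x^\star$ and $x'$ form a tie under $P$, and put $\sigma^2=P(f_{x^\star}-f_{x'})^2>0$. For small $\delta$, the direction $s=\sqrt\delta\,(f_{x^\star}-f_{x'})/\sigma$ is admissible and satisfies $r((1+s)P)\ge\sigma\sqrt\delta$. Lemma 1 now gives, for large $N$,

$$\sigma/\sqrt M\le C\big\{\sqrt NB_N+(2+|\mathcal X|)/M+N^{-1/2}\big\}.$$

A sufficiently large fixed $M$ yields $\liminf\sqrt NB_N>0$. ∎

### A.5 Proof of Theorem 2

For $x\in\mathcal X^\star(P)$, the function $R_x$ is nonnegative and has mean zero. By continuity in $x$, it vanishes $P$-almost surely, simultaneously for all such $x$. With $\Sigma=Pgg^\top$, it follows that

$$w(P)=\mathbb E\psi_\infty(\Sigma^{1/2}Z)\le1,\qquad r(\hat P_N)\ge\psi_\infty(\hat P_Ng), \tag{A.8}$$

where the second relation holds almost surely under every $Q\ll P$.

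*Step 1: $\limsup\sqrt NS_N\le W$.* Take any sequence of distributions $P_N$, with associated objects $x_N^\star,g_N,R_{N,x},D_N,\Sigma_N$. Every subsequence has a further subsequence on which $P_N\to P$ weakly, $x_N^\star\to x^\star$, and $\Sigma_N\to\Sigma'$. Along it, $D_N$ converges uniformly to $x\mapsto Pf_x-v(P)$.

For each fixed $\tau$ and large $N$, (A.4) gives

$$\sqrt Nb_N(P_N)\le\mathbb E\max_x\big\{-\sqrt N(\hat P_Ng_N)^\top(x-x_N^\star)-\tau D_N(x)\big\}+o(1).$$

Apply the Lindeberg central limit theorem, using bounded second moments for uniform integrability, and then let $\tau\to\infty$. The upper limit is at most

$$\mathbb E\max_{x\in\mathcal X^\star(P)}\{-(\Sigma'^{1/2}Z)^\top(x-x^\star)\}.$$

For $x\in\mathcal X^\star(P)$, we have $P_NR_{N,x}^2\le3D_N(x)\to0$. Hence $(x-x')^\top\Sigma'(x-x')=P(f_x-f_{x'})^2$ for all $x,x'\in\mathcal X^\star(P)$. The last expectation therefore equals $w(P)\le W$.

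*Step 2: the local bias.* Fix $P$ with $w:=w(P)>0$. Write $g=As$ almost surely, where $s$ is bounded and $\mathbb R^d$-valued, $Ps=0$, $Pss^\top=I_d$, and $1\le d\le n$. Put

$$h(y)=\psi_\infty(Ay),\qquad Y_N=\sqrt N\hat P_Ns,\qquad Q=Q_{\mu,N}\propto e^{\mu^\top s/\sqrt N}P.$$

For fixed $\mu$ and large $N$, we have $P/2\le Q\le2P$, and $\sqrt N\,Qs\to\mu$. By (A.3), $\psi_2(Qg)\le r(Q)\le\psi_{1/2}(Qg)$, so $\sqrt Nr(Q)\to h(\mu)$.

Under $Q$, the vector $Y_N$ converges in law to $\mu+Z$ and has bounded second moments. Thus (A.1), (A.4), and (A.8) yield

$$\sqrt N\,b_N(Q_{\mu,N})\to b(\mu):=\mathbb Eh(\mu+Z)-h(\mu). \tag{A.9}$$

Taking $\mu=0$ and using Step 1 proves $\sqrt NS_N\to W$.

*Step 3: the limiting correction.* Let $\kappa=\liminf\sqrt NB_N$. Along a subsequence, choose pessimistic estimators $\hat v_N+U_N$ with worst-case bias $(\kappa+o(1))/\sqrt N$. Define nonnegative measures

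$$\nu_N(E)=\sqrt N\,\mathbb E_P[U_N\mathbf 1\{Y_N\in E\}].$$

Their Laplace transforms are

$$\int e^{\mu^\top y}\nu_N(dy)=\big(Pe^{\mu^\top s/\sqrt N}\big)^N\sqrt N\,\mathbb E_{Q_{\mu,N}}U_N.$$

These are bounded in $N$ for every $\mu$. Hence a further subsequence converges weakly to a finite measure $\nu\ge0$, and all Laplace transforms converge. By (A.9),

$$u(\mu):=\int e^{\mu^\top y-\|\mu\|^2/2}\,\nu(dy)\quad\text{satisfies}\quad|u(\mu)-b(\mu)|\le\kappa\ \text{ for all }\mu. \tag{A.10}$$

*Step 4: the case $d=1$.* Here $h(y)$ is a linear function plus $\ell|y|/2$, for some $\ell>0$. Thus $w=\ell\phi(0)$ and $b(\pm z)=\ell\{\phi(z)-z\bar\Phi(z)\}$ for $z\ge0$.

Since $\cosh\ge1$, we have $u(z)+u(-z)\ge2e^{-z^2/2}u(0)$. By (A.10), $b(z)+\kappa\ge e^{-z^2/2}(w-\kappa)$. Rearranging gives

$$\kappa\ge w\,\frac{z\bar\Phi(z)}{\phi(0)+\phi(z)}.$$

Hence $\kappa\ge\rho w$.

*Step 5: general $d$.* Put $k=(d+1)/2$ and $\Psi(t)=\int e^{t\|y\|^2/2}\nu(dy)$. For $t\in[0,1)$, average (A.10) over $\mu\sim N(0,\frac t{1-t}I_d)$. The mean of $u$ is $(1-t)^{d/2}\Psi(t)$. Since $h$ is positively homogeneous, the mean of $b$ is $w(1-\sqrt t)/\sqrt{1-t}$. Therefore

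$$\big|(1-t)^k\Psi(t)-w(1-\sqrt t)\big|\le\kappa. \tag{A.11}$$

Take $t=1/(16k)\le1/16$ and $z_0=(1-t)^k\in[15/16,1]$. The polynomial

$$(z-z_0)(z-1)^2=\sum_{j=0}^3p_jz^j$$

is nonnegative at $z=z_0e^{t\|y\|^2/2}$. Integrating against $\nu$ and applying (A.11) at $0,t,2t,3t$ gives

$$0\le w\sum_jp_jm_j(1-\sqrt{jt})+\kappa\sum_j|p_j|m_j,\qquad m_j=\Big\{\frac{(1-t)^j}{1-jt}\Big\}^k.$$

Here $1=m_0=m_1\le m_2\le m_3\le e^{3t/13}\le1+t/4$. The coefficients satisfy $p_2<0$, $p_3=1$, $\sum p_j=0$, $\sum|p_j|\le8$, and

$$\sum_jp_j\sqrt j=(2-\sqrt2)z_0+1+\sqrt3-2\sqrt2\ge0.4525.$$

It follows that

$$\sum_jp_jm_j(1-\sqrt{jt})\le-0.4525\sqrt t+t/4\le-0.39\sqrt t,\qquad\sum_j|p_j|m_j\le8.125.$$

Thus $\kappa\ge0.048\,w\sqrt t\ge w/(60\sqrt{d+1})$. Taking the supremum over $P$ in Steps 4 and 5 completes the proof. ∎

### A.6 Proof of Theorem 3

Normalize so that $\mathcal X=[0,1]$ and $f_0=0$. Let $\gamma_t(\xi)\in[-1,1]$ be the right derivative of $f(\cdot,\xi)$ at $t$.

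*Step 1: pessimism and truncation.* Let $F_j$ and $F_{-j}$ be the empirical objectives on $I_j$ and on its complement. Let $\hat x$ be a full-sample SAA solution. Then $N^{-1}\sum_jF_j(\hat x)=N^{-1}\sum_jF_{-j}(\hat x)=\hat v_N$.

The point $\hat x$ minimizes $mF_j+(N-m)F_{-j}$, and $\hat x_j$ minimizes $F_{-j}$. Hence

$$F_j(\hat x)\le F_j(\hat x_j)\le F_{-j}(\hat x)+\sup_x|F_j(x)-F_{-j}(x)|.$$

Averaging over $j$ shows that $\mathrm{CV}_N\ge\hat v_N$. So $T_N$ is pessimistic, and $\hat\theta_N$ exists by continuity.

The supremum is at most $\int_0^1|F_j'-F_{-j}'|\,dt$, whose second moment is at most $1/m+1/(N-m)$. Under Assumption 2, uniformly in $P$,

$$\mathbb E_P|T_N-\hat v_N(\hat\theta_N)|\le\mathbb E_P(\mathrm{CV}_N-\hat v_N)^2/\Gamma=O(N^{-3/4}).$$

In view of Theorem 2, it remains to bound the worst-case bias of $T_N$ by $(\rho W+o(1))/\sqrt N$.

*Step 2: decomposition over thresholds.* We use a decomposition of the kind that Besbes and Mouchtaki (2023) apply to newsvendor regret. Put $\mu_t=P\gamma_t$. Convexity gives $v(P)=\int_0^1\min\{\mu_t,0\}\,dt$. The smallest SAA solution exceeds $t$ exactly when the sample mean of $\gamma_t$ is negative.

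Since the observations in $I_j$ are independent of $\hat x_j$,

$$\sqrt N\{\mathbb E_PT_N-v(P)\}=\int_0^1e_N(t)\,dt,\qquad e_N=\sqrt N\{(1-\rho)J_1-\rho J_2\},$$

where

$$\begin{aligned}J_1(t)&=\mu_t\Pr(\hat P_{N-m}\gamma_t<0)-\min\{\mu_t,0\},\\J_2(t)&=\min\{\mu_t,0\}-\mathbb E_P\min\{\hat P_N\gamma_t,0\}.\end{aligned}$$

Each $J_i$ lies between $0$ and $\mathbb E[|\zeta|\mathbf 1\{|\zeta|\ge|\mu_t|\}]$, where $\zeta$ is the error of the corresponding sample mean. With $\sigma_t^2=\operatorname{Var}_P\gamma_t\le1$, we obtain

$$|e_N(t)|\le C\min\big\{\sigma_t,\ (\sqrt N|\mu_t|)^{-1}\big\}. \tag{A.12}$$

*Step 3: the limit.* By compactness, it suffices to consider sequences $P_N\to P$ weakly. We now compute $\mu_t$, $\sigma_t$, and $e_N$ under $P_N$. Write $\mathcal X^\star(P)=[t_0,t_1]$.

For $t\notin[t_0,t_1]$, convexity and uniform convergence of the objectives keep $\mu_t$ away from zero. Thus $e_N(t)\to0$.

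For $t\in(t_0,t_1)$, put $\bar\gamma=(f_{t_1}-f_{t_0})/(t_1-t_0)$. Both $\gamma_t$ and $\bar\gamma$ lie between the chord slopes of $f$ on $[t_0,t]$ and on $[t,t_1]$. The difference of these slopes is nonnegative and bounded, and its $P_N$-mean tends to zero. Hence $\sigma_t^2\to\sigma^2:=P\bar\gamma^2$. Since $f$ is $P$-almost surely affine on $[t_0,t_1]$, we also have $w(P)=(t_1-t_0)\sigma\phi(0)$.

If $\sigma=0$, then $e_N(t)\to0$ by (A.12). Otherwise, consider any subsequence on which $\sqrt N|\mu_t|/\sigma\to z\in[0,\infty]$. For $z=\infty$, (A.12) again gives $e_N(t)\to0$. For finite $z$, the central limit theorem and $m/N\to0$ give

$$e_N(t)\to\sigma\big[(1-\rho)z\bar\Phi(z)-\rho\{\phi(z)-z\bar\Phi(z)\}\big]=\sigma\{z\bar\Phi(z)-\rho\phi(z)\}.$$

By the definition (4) of $\rho$, this limit has absolute value at most $\rho\sigma\phi(0)$. The reverse Fatou lemma now yields $\limsup\int_0^1|e_N|\,dt\le\rho w(P)\le\rho W$. ∎

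### A.7 Proof of Theorem 4

We work in the scale of the statement.

*Part (i).* Here $v(P)=-\|P\xi\|$. The uniform distribution gives $W\ge\mathbb E\|Z\|\ge\sqrt{2n/\pi}$. Put $b(\mu)=\mathbb E\|\mu+Z\|-\|\mu\|$. We use the identities

$$\|y\|=\frac1{2\sqrt\pi}\int_0^\infty\frac{1-e^{-t\|y\|^2}}{t^{3/2}}\,dt,\qquad\mathbb Ee^{-t\|\mu+Z\|^2}=\frac{e^{-t\|\mu\|^2/(1+2t)}}{(1+2t)^{n/2}}.$$

Cut off the integral for $b$ at $\epsilon>0$, and take $t/(1+2t)$ as the new variable in the Gaussian term. The shift of the cutoff contributes $O(\sqrt\epsilon)$. Letting $\epsilon\to0$ gives

$$b(\mu)=\int_0^\infty e^{-t\|\mu\|^2}H(t)\,dt,\qquad H(t)=\frac{1-(1-2t)^{(n-1)/2}\mathbf 1\{t<1/2\}}{2\sqrt\pi\,t^{3/2}}\ge0.$$

Define

$$c(y)=\int_0^{1/4}(1-2t)^{-n/2}e^{-t\|y\|^2/(1-2t)}H(t)\,dt.$$

Since $H(t)=O(t^{-1/2})$ near zero, $c$ is nonnegative, bounded, continuous, and vanishes at infinity. The second identity gives

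$$0\le b(\mu)-\mathbb Ec(\mu+Z)=\int_{1/4}^\infty e^{-t\|\mu\|^2}H(t)\,dt\le\frac2{\sqrt\pi}.$$

Consider the pessimistic estimator $\hat v_N+c(\sqrt N\hat P_N\xi)/\sqrt N$. For any sequence $P_N$, put $\mu_N=\sqrt NP_N\xi$ and pass to a subsequence of one of two kinds.

If $\mu_N\to\mu$, then $P_N$ tends to the uniform distribution, because the vertices are affinely independent. The bias multiplied by $\sqrt N$ then tends to $\mathbb Ec(\mu+Z)-b(\mu)$.

If $\|\mu_N\|\to\infty$, the mean of $c(\sqrt N\hat P_N\xi)$ tends to zero. So does $\sqrt Nb_N(P_N)\le(\|\mu_N\|^2+n)^{1/2}-\|\mu_N\|$.

Thus $\limsup\sqrt NB_N\le2/\sqrt\pi$. Dividing by $W$ proves (i).

*Part (ii).* Here $v(P)$ is the smallest coordinate mean. The upper bound on $S_N$ is the sub-Gaussian maximal inequality.

For the lower bound, we adapt the method of two priors (Lepski et al., 1999; Cai and Low, 2011). Closeness in total variation does not control the mean of an arbitrarily large correction. We therefore construct priors whose sample laws satisfy a pointwise inequality.

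*Step 1: a nonnegative signed mixture.* Take $n$ large, and let $L$ be the largest even integer with $2\cdot9^L\le n$. Put $\lambda=\sqrt{L/N}\le1$ and $\eta=\lambda/(8L)$. Consider the polynomial

$$q(z)=\frac L2\binom{2L}{L}\int_z^1(y-y^2)^{L-1}\,dy=1+\sum_{j=L}^{2L-1}q_jz^j,$$

which is familiar from wavelet constructions (Daubechies, 1988). Because $L$ is even, $q\ge0$ on $[0,\infty)$. Expanding and bounding the integrand gives

$$\sum_j|q_j|\le8^L,\qquad q(e^y)\le\tfrac12(4|y|)^Le^{2L|y|}.$$

Let $Q_t$ be the distribution on $\{-1,1\}$ with mean $\tanh t$, and let $V$ be the sum of $N$ signs. The signed measure

$$\chi=\delta_0+\sum_{j=L}^{2L-1}q_j\cosh(j\eta)^N\,\delta_{j\eta}$$

satisfies

$$\int Q_t^{\otimes N}\,\chi(dt)=q(e^{\eta V})\,Q_0^{\otimes N}\ge0. \tag{A.13}$$

Let $\epsilon\ge0$ be the total mass of $\chi$. Using $(x/L)^L\le e^{x-L}$ and $\mathbb E_{Q_0}e^{a|V|}\le2e^{Na^2/2}$, we find

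$$\epsilon=\mathbb E_{Q_0}q(e^{\eta V})\le\tfrac12(2e)^{-L}\,\mathbb E_{Q_0}e^{5\lambda|V|/4}\le2^{-L}.$$

The negative part $\chi^-$ has mass at most $8^Le^{L/32}\le9^L\le n/2$.

*Step 2: the priors.* Let $\pi_+$ be $(2/n)\chi^-$, completed to a probability measure by an atom at $\lambda/8$. Put

$$\pi_-=\frac{\pi_++(2/n)\chi}{1+2\epsilon/n},$$

which is also a probability measure. Draw $t_1,\dots,t_n$ independently from $\pi_\pm$, and then draw the sample from $P=\bigotimes_jQ_{t_j}$. Write $\mathbb M_\pm$ for the sample laws and $\mathbb E_\pm$ for the joint expectations. By (A.13),

$$\mathbb M_+\le(1+2\epsilon/n)^n\,\mathbb M_-\le e^{2\epsilon}\,\mathbb M_-.$$

Put $a=\tanh(\lambda/8)$. Under $\pi_+$, all $t_j$ lie in $[\lambda/8,\lambda/4]$, so $v(P)\ge a$. Under $\pi_-$, we have $0\le v(P)\le2a$, and each $t_j$ vanishes with probability $2/(n+2\epsilon)$. Hence $v(P)=0$ with probability at least $3/4$, and $\mathbb E_-v(P)\le a/2$.

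*Step 3: the bias.* Let $T$ be pessimistic with worst-case bias $\beta$, and put $\tau=2\sqrt{\log n/N}$. All coordinate means are nonnegative, so Hoeffding's inequality gives

$$\mathbb E_-(T+\tau)_-\le\mathbb E_-(\hat v_N+\tau)_-\le n\int_\tau^\infty e^{-Nt^2/2}\,dt\le\frac1{n\sqrt N}.$$

Therefore

$$a-\beta+\tau\le\mathbb E_+(T+\tau)_+\le e^{2\epsilon}\,\mathbb E_-(T+\tau)_+\le e^{2\epsilon}\Big(\frac a2+\beta+\tau+\frac1{n\sqrt N}\Big).$$

As $n\to\infty$, uniformly over $N\ge\log n$, we have $\epsilon\to0$, $a\asymp\tau$, and $1/(n\sqrt N)=o(\tau)$. Hence $\beta\ge a/5\ge c\sqrt{\log n/N}$ for all $n\ge n_0$. ∎

## References

Berens, H., Lorentz, G.G., 1972. Inverse theorems for Bernstein polynomials. *Indiana Univ. Math. J.* 21.

Berman, R., Zhang, W.W., Zhao, H., 2026. Valuing winners: When and how to correct for selection bias in randomized experiments. arXiv:2605.18887.

Besbes, O., Mouchtaki, O., 2023. How big should your data really be? Data-driven newsvendor: Learning one sample at a time. *Management Sci.* 69.

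Blumenthal, S., Cohen, A., 1968. Estimation of the larger of two normal means. *J. Amer. Statist. Assoc.* 63.

Cai, T.T., Low, M.G., 2011. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Daubechies, I., 1988. Orthonormal bases of compactly supported wavelets. *Comm. Pure Appl. Math.* 41.

Ditzian, Z., Totik, V., 1987. *Moduli of Smoothness.* Springer.

Doss, H., Sethuraman, J., 1989. The price of bias reduction when there is no unbiased estimate. *Ann. Statist.* 17.

Efron, B., 1983. Estimating the error rate of a prediction rule: Improvement on cross-validation. *J. Amer. Statist. Assoc.* 78.

Hirano, K., Porter, J.R., 2012. Impossibility results for nondifferentiable functionals. *Econometrica* 80.

Iyengar, G., Lam, H., Wang, T., 2023. Optimizer's information criterion: Dissecting and correcting bias in data-driven optimization. arXiv:2306.10081.

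Jiao, J., Han, Y., Weissman, T., 2017. Bias correction with jackknife, bootstrap, and Taylor series. arXiv:1709.06183.

Lepski, O., Nemirovski, A., Spokoiny, V., 1999. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Lorentz, G.G., 1963. The degree of approximation by polynomials with positive coefficients. *Math. Ann.* 151.

Mak, W.-K., Morton, D.P., Wood, R.K., 1999. Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Oper. Res. Lett.* 24.

Mohajerin Esfahani, P., Kuhn, D., 2018. Data-driven distributionally robust optimization using the Wasserstein metric. *Math. Program.* 171.

Rockafellar, R.T., Wets, R.J.-B., 1982. On the interchange of subdifferentiation and conditional expectation for convex functionals. *Stochastics* 7.

Smith, J.E., Winkler, R.L., 2006. The optimizer's curse: Skepticism and postdecision surprise in decision analysis. *Management Sci.* 52.

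Tsang, M.Y., Shehadeh, K.S., 2024. On the trade-off between distributional belief and ambiguity: Conservatism, finite-sample guarantees, and asymptotic properties. arXiv:2410.19234.

van Hasselt, H., 2013. Estimating the maximum expected value: An analysis of (nested) cross validation and the maximum sample average. arXiv:1302.7175.

Waltz, M., Okhrin, O., 2022. Addressing maximization bias in reinforcement learning with two-sample testing. arXiv:2201.08078.

Wang, S., Wang, H., Li, X., Honorio, J., 2023. Learning against distributional uncertainty: On the trade-off between robustness and specificity. arXiv:2301.13565.
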